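# A short proof of strong convergence of a hybrid algorithm for fixed-point, variational inequality, and mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou, and Yao proved strong convergence of a hybrid viscosity algorithm in Hilbert space. Its limit solves a mixed equilibrium problem, a variational inequality for an inverse-strongly monotone mapping, and the fixed-point problems of countably many nonexpansive mappings. We give a short, self-contained proof of their theorem under weaker conditions on the parameters. As in their theorem, a common solution is assumed to exist and the equilibrium resolvent is assumed to be firmly nonexpansive. One elementary inequality treats all the mappings in the algorithm. The proof needs no limit $W$-mapping, no weighted residual estimate, and no case distinction on the behavior of the error.

## 1. Introduction

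Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\alpha$-Lipschitz for some $\alpha\in(0,1)$. We write $F(T)$ for the fixed-point set of $T$.

Given $\varphi:C\to\mathbb R$ and $\Theta:C\times C\to\mathbb R$ with $\Theta(x,x)=0$, the mixed equilibrium problem has the solution set
$$\Omega=\{x\in C:\ \Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.\tag{1.1}$$
The variational inequality for $A:C\to H$ has the solution set
$$VI(C,A)=\{x\in C:\ \langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1.2}$$
For $\beta>0$, the mapping $A$ is *$\beta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ on $C\times C$.

Yao, Liou, and Yao [1, Theorem 3.5] approximated a point of $\Omega\cap VI(C,A)$ that is fixed by nonexpansive mappings $T_1,T_2,\dots$. Their algorithm combines Moudafi's viscosity method [2], the resolvent of Ceng and Yao [3], and the $W$-mappings of Shimoji and Takahashi [4]. Their proof compares successive iterations by means of Suzuki's lemma [5] and then estimates the residuals one at a time. It relies on earlier papers for the limit $W$-mapping and for identifying weak cluster points.

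Later methods avoid comparing successive iterations. Aoyama and Kohsaka [6] and Aoyama and Toyoda [7] proved general convergence theorems for sequences of mappings, whose hypotheses must be verified for each algorithm. The closest work we know is that of Sulaver [8], who treats a related scheme with fixed step sizes. That paper already dispenses with the limit $W$-mapping and allows arbitrary weights in $(0,1)$. It computes descent constants for the composite mappings [8, Lemma 2.2] and proves weighted residual inequalities [8, Theorems 3.1 and 4.2]. It then argues in two cases, in the manner of Maingé [9], according to whether the error is eventually monotone. Under an error bound its estimates also give rates, which we do not consider.

Our proof needs none of these three components. One iteration passes through six averaged mappings, and an averaged mapping that barely shortens the difference of two points barely changes that difference. The same fact applies at every level of the $W$-mapping. Keeping the total shortening inside the scalar recursion for the error then finishes the proof with one subsequence argument. We obtain Theorem 3.2, which contains [1, Theorem 3.5] as Corollary 3.4.

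The tools are known, and our contribution is the shorter route through them. The property of averaged mappings just described is the strong nonexpansiveness of Bruck and Reich [10], used for sequences in [7]. Lemma 2.2 is Browder's demiclosedness principle [11], and the end of Step 3 is the usual proof of Xu's lemma [12]. Testing only subsequences with vanishing descent is the idea of [9, 13, 14]. We also recall the device of dividing the descent term by the viscosity parameter from the literature on split feasibility and proximal algorithms, although we cannot name its first use.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The metric projection $P_Cx$ is the unique point of $C$ with
$$\langle x-P_Cx,\ y-P_Cx\rangle\le0\quad\forall y\in C.\tag{2.1}$$
Hence $Q_\lambda:=P_C(I-\lambda A)$ satisfies $F(Q_\lambda)=VI(C,A)$ for every $\lambda>0$.

Fix $r>0$, a differentiable function $K:C\to\mathbb R$, and a mapping $\eta:C\times C\to H$. For $x\in C$, the auxiliary problem of [1, 3] asks for $y\in C$ such that
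$$G_x(y,z):=\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\quad\forall z\in C.\tag{2.2}$$
When there is exactly one solution $y=S_rx$ for each $x$, we say that the *resolvent* $S_r:C\to C$ is defined. The last term of $G_x(y,z)$ vanishes at $y=x$, so $F(S_r)=\Omega$.

The following conditions are imposed in [1]. They ensure that $S_r$ is defined (Remark 3.3), and the convergence proof makes no other use of them.

- **(A1)** $\Theta(x,y)+\Theta(y,x)\le0$. The function $\Theta$ is concave and upper semicontinuous in its first variable and convex in its second, and $\varphi$ is convex and lower semicontinuous.
- **(A2)** $\eta(x,y)=-\eta(y,x)$ and $\|\eta(x,y)\|\le\kappa\|x-y\|$ for some $\kappa>0$. The mapping $\eta$ is affine in its first variable and weak-to-weak sequentially continuous in its second.
- **(A3)** $K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\sigma2\|x-y\|^2$. The derivative $K'$ is weak-to-norm sequentially continuous and $\nu$-Lipschitz, where $\sigma\ge\kappa\nu>0$.
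- **(A4)** For every $x\in C$ there is $z_x\in C$ such that $\{y\in C:G_x(y,z_x)\ge0\}$ is bounded.

Let $D\subset H$. A mapping $R:D\to H$ is *firmly nonexpansive* if $\|Rx-Ry\|^2\le\langle Rx-Ry,x-y\rangle$ on $D\times D$. Expanding the square shows that this holds exactly when $2R-I$ is nonexpansive. For $t\in(0,1)$, the mapping $R$ is *$t$-averaged* if $R=(1-t)I+tN$ with $N:D\to H$ nonexpansive.

Thus firmly nonexpansive mappings, such as $P_C$, are $\frac12$-averaged. If $A$ is $\beta$-inverse-strongly monotone, then $\beta A$ is firmly nonexpansive, so $I-2\beta A$ is nonexpansive. Consequently $I-\lambda A$ is $\frac{\lambda}{2\beta}$-averaged for $0<\lambda<2\beta$.

**Lemma 2.1.** *If $R:D\to H$ is $t$-averaged, then for all $x,y\in D$,*
$$(1-t)\,\|(x-y)-(Rx-Ry)\|^2\le\|x-y\|^2-\|Rx-Ry\|^2.\tag{2.3}$$

*Proof.* Put $h=x-y$ and $h'=Nx-Ny$. Then
$$\|Rx-Ry\|^2=(1-t)\|h\|^2+t\|h'\|^2-t(1-t)\|h-h'\|^2.$$
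Now use $\|h'\|\le\|h\|$, $\ h-(Rx-Ry)=t(h-h')$, and $t^2\le t$. ∎

We call the right side of (2.3) the *loss* of $R$ at the pair $(x,y)$. It is nonnegative, so $R$ is nonexpansive.

**Lemma 2.2.** *Let $N:C\to C$ be nonexpansive. Then $F(N)$ is closed and convex. If $s_n\in C$, $s_n\rightharpoonup w$, and $s_n-Ns_n\to0$, then $w\in F(N)$.*

*Proof.* For $y\in C$, the function $\psi_y(x)=\|x-Ny\|^2-\|x-y\|^2$ is continuous and affine, and $\psi_y(y)=\|y-Ny\|^2$. Hence $F(N)=\{x\in C:\psi_y(x)\le0\ \forall y\in C\}$, which is closed and convex.

For the second assertion, $w\in C$, the sequence $\{s_n\}$ is bounded, and $\|s_n-Nw\|\le\|s_n-Ns_n\|+\|s_n-w\|$. Therefore $\|w-Nw\|^2=\lim\psi_w(s_n)\le0$. ∎

## 3. Iterative algorithm and strong convergence theorems

Let $T_1,T_2,\dots:C\to C$ be nonexpansive and let $\xi_1,\xi_2,\ldots\in(0,1)$. The $W$-mappings are given by
$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\xi_k)I+\xi_kT_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{3.1}$$
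In particular, $W_0=I$. By downward induction on $k\le n$, each $U_{n,k}$ is a $\xi_k$-averaged self-mapping of $C$ that fixes every common fixed point of the $T_j$.

**Algorithm 3.1** (see [1]). Let $f:C\to C$ be a contraction with constant $\alpha$. Let $\alpha_n,\gamma_n,\lambda_n>0$ and $\beta_n\ge0$, with $\alpha_n+\beta_n+\gamma_n=1$. Starting from any $x_0\in C$, set
$$\begin{gathered}z_n=S_rx_n,\qquad y_n=Q_{\lambda_n}z_n,\qquad u_n=Q_{\lambda_n}y_n,\qquad v_n=W_nu_n,\\ x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nv_n.\end{gathered}\tag{3.2}$$

**Theorem 3.2.** *Let $A$ be $\beta$-inverse-strongly monotone, and let the resolvent $S_r$ be defined and firmly nonexpansive. Suppose that $\Gamma=\bigcap_{k\ge1}F(T_k)\cap VI(C,A)\cap\Omega$ is nonempty and that*

(i) *$\sum_n\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$;*

(ii) *$\lambda_n\in[a,b]\subset(0,2\beta)$ for all $n$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $p$ with $p=P_\Gamma f(p)$.*

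*Proof.* The set $\Gamma$ consists of the common fixed points of the nonexpansive mappings $S_r,Q_a,T_1,T_2,\dots$, so it is closed and convex by Lemma 2.2. The contraction $P_\Gamma f$ has a unique fixed point $p$. With $g=f(p)-p$, property (2.1) for $\Gamma$ gives
$$\langle g,w-p\rangle\le0\quad\forall w\in\Gamma.\tag{3.3}$$
Put
$$e_n=\|x_n-p\|^2,\qquad d_n=\|x_n-p\|^2-\|v_n-p\|^2.$$
Since $S_r$, $Q_{\lambda_n}$, and $W_n$ are nonexpansive and fix $p$, we have $d_n\ge0$ and $\|f(W_nx_n)-f(p)\|\le\alpha\|x_n-p\|$.

**Step 1** (boundedness and a recursion for $e_n$). By (3.2),
$$x_{n+1}-p-\alpha_ng=\alpha_n\big(f(W_nx_n)-f(p)\big)+\beta_n(x_n-p)+\gamma_n(v_n-p).\tag{3.4}$$
Taking norms gives
$$\|x_{n+1}-p\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-p\|+\alpha_n\|g\|.$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|g\|/(1-\alpha)\}$. Thus $\{x_n\}$, $\{f(W_nx_n)\}$, and $\{Az_n\}$ are bounded, the last because $A$ is Lipschitz.

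Now take squared norms in (3.4). The left side is at least $e_{n+1}-2\alpha_n\langle g,x_{n+1}-p\rangle$. By convexity, the right side is at most $\alpha_n\alpha^2e_n+\beta_ne_n+\gamma_n(e_n-d_n)$. With $c=1-\alpha^2$, this gives
$$e_{n+1}\le(1-c\alpha_n)e_n+\alpha_n\theta_n,\qquad\text{where }\ \theta_n=2\langle g,x_{n+1}-p\rangle-\frac{\gamma_n}{\alpha_n}d_n.\tag{3.5}$$

**Step 2** (if $d_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in\Gamma$ and $x_{n+1}\rightharpoonup w$ along it). All limits in this step are taken along the subsequence. For $n\ge1$, apply the six mappings
$$S_r,\quad I-\lambda_nA,\quad P_C,\quad I-\lambda_nA,\quad P_C,\quad W_n$$
in turn to both members of the pair $(x_n,p)$. After the first, third, fifth, and sixth, the pair is $(z_n,p)$, $(y_n,p)$, $(u_n,p)$, and $(v_n,p)$, respectively.

Each mapping is averaged with constant at most $\max\{\frac12,\frac b{2\beta},\xi_1\}<1$. The six losses are nonnegative and add up to $d_n$. By Lemma 2.1, each mapping therefore changes the difference of the pair by a vector tending to $0$. Hence
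$$z_n-x_n\to0,\qquad y_n-x_n\to0,\qquad u_n-x_n\to0,\qquad v_n-x_n\to0.\tag{3.6}$$
Since $\alpha_n\le\alpha_n/\gamma_n\to0$, it follows from (3.2) that $x_{n+1}-x_n\to0$, so $x_{n+1}\rightharpoonup w$.

Let $\ell_{n,k}$ be the loss of $U_{n,k}$ at $(u_n,p)$. Then $\ell_{n,1}\le d_n$. By (3.1) and convexity,
$$\|U_{n,k}u_n-p\|^2\le(1-\xi_k)\|u_n-p\|^2+\xi_k\|U_{n,k+1}u_n-p\|^2,$$
that is, $\xi_k\ell_{n,k+1}\le\ell_{n,k}$. So $\ell_{n,k}\to0$ for each fixed $k$, and Lemma 2.1 gives $U_{n,k}u_n-u_n\to0$. For fixed $k$, the points $s_n=U_{n,k+1}u_n$ therefore satisfy
$$s_n-u_n\to0,\qquad T_ks_n-u_n=\xi_k^{-1}(U_{n,k}u_n-u_n)\to0.\tag{3.7}$$

Pass to a further subsequence on which $\lambda_n\to\lambda\in[a,b]$. Then $\|Q_\lambda z_n-y_n\|\le|\lambda-\lambda_n|\,\|Az_n\|\to0$. Together with (3.6) and (3.7), this shows that $x_n$, $z_n$, and $s_n$ all converge weakly to $w$, and that
$$x_n-S_rx_n\to0,\qquad z_n-Q_\lambda z_n\to0,\qquad s_n-T_ks_n\to0.$$
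By Lemma 2.2, $w$ is fixed by $S_r$, by $Q_\lambda$, and by every $T_k$. Thus $w\in\Gamma$.

**Step 3** ($x_n\to p$). Fix $\varepsilon>0$, and suppose that $\theta_n>c\varepsilon$ for infinitely many $n$. Along these indices,
$$0\le d_n\le2\frac{\alpha_n}{\gamma_n}\|g\|\,\|x_{n+1}-p\|\to0.$$
Choose among them a subsequence with $x_n\rightharpoonup w$. Step 2 and (3.3) yield the contradiction
$$c\varepsilon\le\lim2\langle g,x_{n+1}-p\rangle=2\langle g,w-p\rangle\le0.$$
So there is $m$ such that $\theta_n\le c\varepsilon$ for all $n\ge m$. For these $n$, (3.5) gives $e_{n+1}-\varepsilon\le(1-c\alpha_n)(e_n-\varepsilon)$. Since $\sum\alpha_n=\infty$,
$$e_{n+1}-\varepsilon\le(e_m-\varepsilon)\prod_{j=m}^n(1-c\alpha_j)\longrightarrow0.$$
Thus $\limsup e_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. ∎

The next remark concerns only the definition of $S_r$. The fact is quoted in [1] from [3], and we prove it so that no lemma of [1] is assumed.

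**Remark 3.3.** *Under (A1)–(A4), closed bounded subsets of $C$ are compact and the resolvent $S_r$ is defined.*

Add the inequality in (A3) to the one with $x$ and $y$ interchanged. With (A2), this gives
$$\sigma\|x-y\|^2\le\langle K'(x)-K'(y),\eta(x,y)\rangle\le\kappa\|K'(x)-K'(y)\|\,\|x-y\|.\tag{3.8}$$
Since $K'$ is weak-to-norm sequentially continuous, every weakly convergent sequence in $C$ converges in norm. This proves the compactness assertion.

For existence we use Fan's lemma [15, Lemma 1]: closed sets $E(z)\subset H$, indexed by $z\in C$, have a common point if one of them is compact and $\operatorname{conv}Z\subset\bigcup_{z\in Z}E(z)$ for every finite $Z\subset C$.

Fix $x\in C$ and let $E(z)=\{y\in C:G_x(y,z)\ge0\}$. These sets are closed because $G_x(\cdot,z)$ is upper semicontinuous by (A1)–(A3). The set $E(z_x)$ is bounded by (A4), hence compact. If $y\in\operatorname{conv}Z$, convexity of $G_x(y,\cdot)$ gives $0=G_x(y,y)\le\max_{z\in Z}G_x(y,z)$. Thus (2.2) has a solution.

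If $y$ and $y'$ are two solutions, then (A1), (A2), and (3.8) give
$$0\le G_x(y,y')+G_x(y',y)\le-\frac\sigma r\|y-y'\|^2,$$
so $y=y'$.

**Corollary 3.4** ([1, Theorem 3.5]). *Assume (A1)–(A4). Let $S_r$ be firmly nonexpansive, let $A$ be $\beta$-inverse-strongly monotone, and let $\Gamma\ne\emptyset$. In Algorithm 3.1, suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$, that $\sup_k\xi_k<1$, and that*

(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(iii) *$\lambda_n\in[a,b]\subset(0,2\beta)$ and $\lambda_{n+1}-\lambda_n\to0$.*

*Then $\{x_n\}$ converges strongly to $p=P_\Gamma f(p)$.*

*Proof.* We have $\liminf\gamma_n=1-\limsup\beta_n>0$, so $\alpha_n/\gamma_n\to0$ and Theorem 3.2 applies. ∎

The assumptions $\sup_k\xi_k<1$, $\liminf\beta_n>0$, and $\lambda_{n+1}-\lambda_n\to0$ were not used. Taking every $T_k=I$ gives [1, Corollary 3.7].

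By Remark 3.3, conditions (A2) and (A3) cannot hold when, for example, $C=H$ is infinite-dimensional. Theorem 3.2 has no such restriction, and it yields the following extension of [1, Corollary 3.8] for arbitrary $C$.

**Corollary 3.5.** *Let $A$ be $\beta$-inverse-strongly monotone, and let $\Gamma_0=\bigcap_{k\ge1}F(T_k)\cap VI(C,A)$ be nonempty. Under conditions (i) and (ii) of Theorem 3.2, Algorithm 3.1 with $z_n=x_n$ converges strongly to $p=P_{\Gamma_0}f(p)$.*

*Proof.* Choose $\Theta=0$, $\varphi=0$, $K(x)=\frac12\|x\|^2$, and $\eta(z,y)=z-y$. By (2.1), the only solution of (2.2) is $P_Cx=x$. Hence $S_r=I$ and $\Omega=C$, and Theorem 3.2 applies. ∎
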